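# The Statistical Price of a Correct Reactor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A known operational map, or *reactor*, turns latent shocks into observable histories. Xu, Yuan and Zhan show that a reactor enlarges neither KL divergences nor log-ratio covers. We show that this conclusion does not extend to minimax risk, and we determine how large the risk can become. We study expected joint-KL risk over arbitrary estimators, for a correctly specified family of iid shocks and a known initial law and logging rule. The worst reactor may depend on the number $n$ of trajectories.

For a fixed horizon $H$ and a regular continuous $d$-parameter exponential family on a compact set, the worst-case risk is $(1+o(1))\,d\log\log n/n$. Observing the shocks gives $O(1/n)$. For unit-variance Gaussian shocks whose mean has norm at most $\sqrt d$, the worst-case risk is, up to universal constants,
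$$\frac dn\bigl(1+\log H+\log\min\{d,n\}+\log\log(en)\bigr).$$
For Laplace shocks at a fixed horizon it is of order $\log n/n$, so there the covering bound is tight.

The matching upper bounds for exponential families come from a localized dimension-counting inequality. That inequality also shows that every model whose densities are polynomials of degree $D$ in $d$ parameters has KL risk $O(d\log(eD)/n)$, with no bound on density ratios.

**Keywords:** autoregressive learning; structural reactors; trajectory KL; data processing; minimax risk

## 1 Introduction

Operational records seldom contain the shocks that produced them. A retailer sees sales instead of demand, and a service system sees queue lengths instead of net input. The map from shock to record is often known. Xu, Yuan and Zhan (2026) call it a reactor and write
$$z_{t+1}=\Phi_t(h_t,a_t,\xi_{t+1}), \tag{1}$$
where $h_t$ is the observable history, $a_t$ the action and $\xi_{t+1}$ the shock. Their Theorem 1 shows that a reactor contracts KL and does not enlarge log-ratio covers. Their Theorem 5 converts such covers into a joint-KL guarantee.

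These results suggest a stronger statement, which they do not claim: *the observable law is never substantially harder to learn than the shock law.* We show that it is false and measure the failure.

**Why might a reactor be free?** A reactor removes information from the training data, but it removes the same information from the prediction target. If it hides a parameter completely, that parameter no longer contributes to the loss. In regular parametric asymptotics the two effects cancel. The estimation variance is the inverse Fisher information, the loss is weighted by the Fisher information, and the risk is $d/(2n)$.

**The price.** This cancellation is not uniform over reactors. For a regular continuous exponential family on a compact parameter set and a fixed horizon,
$$\sup_{\text{reactors}}\ \text{minimax joint KL}\ \sim\ \frac{d\log\log n}{n}.$$
The $\log n$ produced by covering arguments can therefore be lowered to $\log\log n$, and no further. The lower bound needs only a deterministic finite quantizer applied to each shock. For Gaussian shocks we also determine the dependence on dimension and horizon. In particular, a quantizer can raise the risk from order $d/n$ to order $d\log d/n$ whenever $n\ge d$.

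**The technical backbone.** The quantizers in the lower bounds make many hypotheses about equally far from one another. Learning then stalls until the sample is large enough to identify the truth.

For the upper bounds, we expand the likelihood around a pilot estimate. The effective degree of this expansion is governed by the sample size times the pilot's squared Hellinger error. Counting polynomials of that degree bounds the risk by the logarithm of the pilot's normalized risk. Solving this self-bounding inequality gives the sharp leading constant.

**Scope.** All results concern correct specification and expected risk. The estimators in the upper bounds are improper and are not claimed to be efficient. As in the lower bounds of Xu, Yuan and Zhan, the hard instance depends on $n$. We compare observing shocks with observing reactor outputs. Nothing here says that ignoring a known reactor is better than using it.

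**Organization and contributions.** Section 2 defines the worst-case risk. Section 3 gives the sharp rates and the general upper bound. Section 4 shows that the iterated logarithm also appears in decision regret. Related work and proofs are in the appendices.

## 2 What Does a Reactor Preserve?

### 2.1 Observable laws from shared shocks

All spaces are standard Borel, and logarithms are natural unless marked otherwise. Fix shock densities $\{p_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^d$. A trajectory uses $H$ independent shocks with density $p_\theta$, so the shock class is fully shared.

A *system* $\Phi$ consists of an initial law, a logging rule and reactor maps (1). All three are known and do not depend on $\theta$. Let $P^\Phi_\theta$ be the law of the observable trajectory. Given $n\ge1$ independent trajectories, define
$$R_n(\Phi)=\inf_{\widehat P}\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathrm{KL}(P^\Phi_\theta\|\widehat P),\qquad \overline R_{n,H}=\sup_\Phi R_n(\Phi). \tag{2}$$
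The estimator $\widehat P$ may output any trajectory law. A *memoryless quantizer* is a system with no initial randomness, one action, and $z_{t+1}=\phi(\xi_{t+1})$ for a single finite-valued map $\phi$.

Every system satisfies $P_\theta^\Phi=\mathsf K p_\theta^{\otimes H}$ for a Markov kernel $\mathsf K$ that does not depend on $\theta$. Our upper bounds use only this fact, so they also cover reactors with hidden state.

### 2.2 The covering benchmark

Suppose the shock class has bounded log ratios and log-ratio covers of size $(C/r)^d$ at radius $r$. Theorems 1 and 5 of Xu, Yuan and Zhan then give error $O(d\log n/n)$ behind every reactor, at a fixed horizon and confidence level.

When shocks are observed, the logarithm is usually unnecessary, because a small ball of shock laws has a small cover at a comparable radius. A contraction preserves bounds on global covers, but it can move many distant laws into one small ball. The results below quantify this effect.

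## 3 Joint KL behind a Reactor

### 3.1 Sharp worst-case rates

**Assumption 1** (Regular continuous exponential family). *The shocks take values in $\mathbb R^d$ and have Lebesgue densities $p_\theta(x)=p_0(x)e^{\langle\theta,x\rangle-\Gamma(\theta)}$. The function $p_0$ is bounded away from zero on some cube. The set $\Theta$ is compact, has nonempty interior, and lies in the interior of $\{\Gamma<\infty\}$.*

Examples include Gaussian, truncated Gaussian and exponential shocks. Families with bounded support also meet the conditions of Section 2.2. When the shocks are observed, the usual plug-in estimate has risk $O(1/n)$.

**Theorem 1** (An iterated-logarithm price). *Fix a family satisfying Assumption 1 and a horizon $H$. Then*
$$\lim_{n\to\infty}\frac{n\,\overline R_{n,H}}{\log\log n}=d.$$
*The limit is unchanged if the supremum in (2) is restricted to memoryless quantizers.*

The next result is nonasymptotic. Its benchmark is the risk $d/(2n)$ attained by the sample mean when the shocks are observed.

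**Theorem 2** (Dimension, horizon and sample size). *Let $p_\theta=N(\theta,I_d)$ and $\Theta=\{\theta:\|\theta\|_2\le\sqrt d\}$. For all integers $d,H,n\ge1$,*
$$\overline R_{n,H}\asymp\frac dn\Bigl(1+\log H+\log\min\{d,n\}+\log\log(en)\Bigr), \tag{3}$$
*with universal constants.*

The three logarithms come from different reactors. The $\log H$ term uses a rare initial context that reveals the whole trajectory. The $\log\min\{d,n\}$ term hides each shock among decoys. The $\log\log n$ term uses polynomial interpolation to turn nearby parameters into orthogonal weak signals.

Smoothness in the parameter is essential for Theorem 1.

**Proposition 1** (The covering bound can be tight). *Let $p_\theta(x)=\frac12e^{-|x-\theta|}$ with $\theta\in[0,1]$. With observed shocks the risk is at most $1/n$. For all sufficiently large $n$ and all $H$,*
$$\overline R_{n,H}\asymp\frac{\log(nH)}n .$$

This family has log ratios bounded by one and log-ratio covers of size $O(1/r)$. Hence the logarithm in Section 2.2 cannot be removed under those hypotheses, even if the shock law is learnable at rate $1/n$.

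### 3.2 The degree upper bound

Let $\{q_\theta:\theta\in\Theta\}$ be probability densities with respect to a common $\sigma$-finite measure. For an integer $D\ge1$, say that the family has *degree $D$ at sample size $n$* on $\Theta'\subseteq\Theta$ if one of the following holds.

- **(P)** On $\Theta'$, the map $\theta\mapsto q_\theta$ is a polynomial of total degree at most $D$ with coefficients in $L_1$.
- **(A)** The set $\Theta'$ lies in a Euclidean ball with center $\theta_0$ and radius $\rho$. The map $\theta\mapsto q_\theta$ extends holomorphically, with values in complex $L_1$, to a neighborhood of $\{\zeta\in\mathbb C^d:\|\zeta-\theta_0\|_2\le2\rho\}$. Its norm on this set is at most $A$, and $2^D\ge6(n+1)A$.

**Theorem 3** (KL risk from degree). *Suppose $\Theta\subseteq\mathbb R^d$ is a union of $J$ sets, on each of which the family has degree $D$ at sample size $n$. Put $\Lambda=\log D+d^{-1}\log J+14$. Then, for $n$ iid observations,*
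$$\inf_{\hat q}\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathrm{KL}(q_\theta\|\hat q)\le\frac{d(\Lambda+13\log\Lambda)}{n+1}. \tag{4}$$

A Markov kernel acts as a linear contraction between $L_1$ spaces, so it preserves both (P) and (A). Like covering numbers, degree survives every reactor.

**Corollary 1** (Finite shock alphabets). *For iid shocks with an unknown law on $K$ values, $\overline R_{n,H}\le CK\log(eH)/n$. If the shocks instead follow an unknown hidden Markov model with $S$ states and $K$ values, every system has risk at most $CS(S+K)\log(eH)/n$. The constant $C$ is universal.*

Indeed, (P) holds with $d=K-1$ and $D=H$ in the first case. It holds with $d\le S(S+K)$ and $D=2H$ in the second. No mixing condition or lower bound on probabilities is needed.

### 3.3 The smoothness message

Table 1 collects the dependence on the sample size.

**Table 1:** Joint-KL risk for a fixed family and horizon.

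| Shock family | Shocks observed | Worst reactor |
|---|---|---|
| Finite alphabet | $O(1/n)$ | $O(1/n)$ |
| Assumption 1 | $O(1/n)$ | $(1+o(1))\,d\log\log n/n$ |
| Laplace location | $O(1/n)$ | $\Theta(\log n/n)$ |

All three families are learnable at the parametric rate from their shocks. Behind a reactor, they are separated by how well the likelihood can be approximated by polynomials in the parameter.

## 4 From Observable Laws to Decisions

Take $H=1$. After seeing $n$ observations, a manager chooses $j$ from a finite set and earns $F(j,Z)\in[0,1]$. Here $Z$ is a fresh observation whose law does not depend on $j$. Regret is measured against the best choice for the true $\theta$.

**Corollary 2** (Decision regret). *Fix a family satisfying Assumption 1. As $n\to\infty$, the supremum over systems and payoffs of the minimax expected regret is $\Theta(\sqrt{\log\log n/n})$. It is $O(n^{-1/2})$ if the training shocks are observed.*

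The lower bound applies to every decision rule, including rules that never estimate a continuation law.

## 5 Conclusion

A correct reactor contracts divergences and preserves covering bounds, yet it can increase minimax risk by an unbounded factor. For regular continuous exponential families, the worst-case risk is asymptotic to $d\log\log n/n$. For Gaussian shocks, (3) gives its order in every regime. We do not treat misspecification, unknown logging rules, or the asymptotics of a single fixed reactor.

## A Related Work and Additional Comparisons

**Relation to the source paper.** The reactor model and its contraction properties are due to Xu, Yuan and Zhan (2026). Our $\log H$ lower bound adapts the rare context in their Theorem 3. Their upper bounds allow misspecification and hold with high probability for empirical risk minimization. Ours sharpen the rate for arbitrary estimators in the correctly specified case.

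**Entropy and redundancy.** Local entropy goes back to Le Cam (1973) and Birgé (1983). We use the conversion from joint codes to KL estimators found in Yang and Barron (1999). Applied to a global cover, it gives $O(d\log n/n)$ for our families. Our Bayes-risk identities and Jensen bounds on mutual information are in the style of Haussler and Opper (1997).

Compton et al. (2026) obtain high-probability KL guarantees for mixtures of a known dictionary without density-ratio assumptions. Such models satisfy (P) with $D=1$. Theorem 3 treats every degree, in expectation.

**Other nonregular rates.** For a fixed analytic model and a fixed truth, Watanabe (2009) obtains Bayes risk asymptotic to $\lambda/n$ with $\lambda\le d/2$, under regularity conditions. Theorem 1 shows that a minimax bound of this order cannot hold uniformly over reactors. A $\log\log n/n$ rate also occurs in predicting a two-state Markov chain from one path (Falahatgar et al., 2016), where it is caused by slow mixing. The observations in our quantizer constructions are iid.

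Work on local privacy (Duchi et al., 2013) and coarse labels (Fotakis et al., 2021) studies recovery of latent quantities from processed data. In (2), the prediction target is processed as well.

**Proof ingredients.** Dominating all product laws by one law, at a cost equal to a dimension, is familiar from the method of types and from de Finetti reductions (Christandl et al., 2009). Lancien and Winter (2017) give state-dependent versions. Low-degree truncation of likelihoods is surveyed by Kunisky et al. (2019). Effective degree of order $\log n$ appears for Gaussian mixtures in Polyanskiy and Wu (2020).

Our orthogonal experiment has an all-or-nothing transition of the kind studied by Niles-Weed and Zadik (2020). The number of decoys is chosen at a soft-covering threshold (Han and Verdú, 1993).

## B Notation Summary

| Symbol | Meaning |
|---|---|
| $\overline R_{n,H}$ | Minimax joint-KL risk behind the worst system |
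| $\mathrm{He}^2(p,q)$ | $\int(\sqrt p-\sqrt q)^2$, which is at most $\min\{2,\mathrm{KL}(p\Vert q)\}$ |
| $I_m,\ B_m$ | Mutual information and Bayes KL risk after $m$ observations |
| $\beta(m)$ | Supremum of $mB_m$ over finite experiments |
| $c,\ C$ | Positive constants that may change between lines |

## C Proofs of the Theoretical Results

### C.1 Proof of Theorem 3

We use the following standard conversion. Given a density $w$ on $s$ observations and data $Z_1,\dots,Z_{s-1}$, put $\hat q=s^{-1}\sum_{i=1}^sw(\cdot\mid Z_{<i})$. Convexity and the chain rule give
$$\mathbb E\,\mathrm{KL}(q\|\hat q)\le s^{-1}\mathrm{KL}(q^{\otimes s}\|w). \tag{5}$$

**Lemma 1** (Localized domination). *Under the hypotheses of Theorem 3, for every density $g$ and every $1\le s\le n+1$, there is a density $w$ such that, for each $\theta\in\Theta$,*
$$q_\theta^{\otimes s}\le e^{d\Lambda}\Bigl(1+\frac{s\,\mathrm{He}^2(q_\theta,g)}d\Bigr)^{3d}w\qquad\text{almost everywhere.}$$

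*Proof.* It suffices to treat $J=1$, since averaging the densities for the $J$ pieces costs a factor $J$. Write $f=q_\theta-g$ and $x=s\,\mathrm{He}^2(q_\theta,g)/d$.

*Step 1: expansion around $g$.* For complex $t$ with $|t|=2$,
$$|g+tf|-g-\operatorname{Re}(t)f\le\min\{4|f|,\ 2f^2/g\}.$$
The first bound is the triangle inequality. The second follows from $|u|\le(|u|^2+g^2)/(2g)$.

Use the second bound where $q_\theta\le4g$ and the first elsewhere. In both cases the left side is at most $18(\sqrt{q_\theta}-\sqrt g)^2$. Since $\int f=0$,
$$\|(g+tf)^{\otimes s}\|_1\le\bigl(1+18\,\mathrm{He}^2(q_\theta,g)\bigr)^s\le e^{18dx}\le2^{26dx}.$$
Expand $(g+tf)^{\otimes s}=\sum_it^i\Delta_i(\theta)$ and put $S_k=\sum_{i\le k}\Delta_i$. Cauchy's estimate gives $\|\Delta_i(\theta)\|_1\le2^{26dx-i}$. Therefore
$$\|q_\theta^{\otimes s}-S_k(\theta)\|_1\le2^{26dx-k}. \tag{6}$$

*Step 2: polynomials in $\theta$.* Under (P), the map $S_k$ is a polynomial of degree at most $kD$. Set $T_k=S_k$.

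Under (A), let $T_k$ be the real part of the Taylor polynomial of $S_k$ at $\theta_0$ of degree $kD$. On the complex ball,
$$\|S_k\|_1\le\sum_{i\le k}\binom si(1+A)^i\le(3sA)^k,$$
because $A\ge1$. Cauchy's estimate for $z\mapsto S_k(\theta_0+z(\theta-\theta_0))$ on $|z|=2$ gives
$$\|S_k(\theta)-T_k(\theta)\|_1\le2^{-kD}(3sA)^k\le2^{-k}.$$

In either case, put $U_j=T_{jd}$ for $j\ge1$ and $U_0=0$. With $j_0=\lceil26x\rceil+5$, equation (6) yields
$$\|q_\theta^{\otimes s}-U_j(\theta)\|_1\le2\cdot2^{-(j-j_0+5)d}\qquad(j\ge1). \tag{7}$$

*Step 3: dimension counting.* Let $V_j\subset L_1$ be the span of the coefficients of $U_j$ and $U_{j-1}$. This space does not depend on $\theta$, and
$$\dim V_j\le2\binom{jdD+d}{d}\le2(2ejD)^d.$$
By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $w_j$ be the average of the absolute values of such a basis of $V_j$, or any density if $V_j=\{0\}$. Then $w_j$ is a density, and
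$$|v|\le(\dim V_j)\,\|v\|_1\,w_j\qquad(v\in V_j).$$

By (7),
$$q_\theta^{\otimes s}=U_{j_0}(\theta)+\sum_{j>j_0}\bigl(U_j(\theta)-U_{j-1}(\theta)\bigr).$$
The term with index $j\ge j_0$ belongs to $V_j$ and has norm at most $2\cdot2^{-(j-j_0)d}$. For the density $w=\sum_{j\ge1}w_j/(j(j+1))$, it follows that
$$q_\theta^{\otimes s}\le8(2eD)^d\,\sup_{j\ge j_0}\bigl\{j^{d+2}2^{-(j-j_0)d}\bigr\}\,w.$$
The expression in braces decreases for $j\ge5$. Its supremum is therefore $j_0^{d+2}\le(26(1+x))^{3d}$. Since $16e\cdot26^3<e^{14}$, the lemma follows. □

*Proof of Theorem 3.* Let $r_m$ be the minimax risk over density-valued estimators based on $m$ observations. Take a nearly optimal such estimator as the pilot $g$. Rounding it, with arbitrarily small Hellinger error, to a countable dense set of densities makes the choice of $w$ in Lemma 1 measurable.

Apply (5) to $s-1$ fresh observations, and use Jensen's inequality to average over the pilot. Whenever $m+s\le n+1$, this gives
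$$r_{m+s-1}\le\frac ds\Bigl[\Lambda+3\log\Bigl(1+\frac{s\min\{2,r_m\}}d\Bigr)\Bigr]. \tag{8}$$
An arbitrary fixed pilot gives the bound with $2$ in place of the minimum, so all these risks are finite.

Let $y=\max_{0\le m\le n}(m+1)r_m/d$, attained at $n'$. Choose $m=\lfloor(n'+1)/\Lambda\rfloor$ and $s=n'+1-m$. Then $(n'+1)/s\le\Lambda/(\Lambda-1)$ and $s\le\Lambda(m+1)$. Since $\Lambda\ge14$, equation (8) implies
$$y\le\Lambda+2+4\log(1+\Lambda y).$$
The function $y-4\log(1+\Lambda y)$ increases for $y\ge4$ and exceeds $\Lambda+2$ at $y=\Lambda^2$. Thus $y\le\Lambda^2$. Substituting this on the right gives $y\le\Lambda+13\log\Lambda$. □

### C.2 Two lemmas for the lower bounds

A *finite experiment* consists of a finitely supported prior on $\Theta$ and a Markov kernel from one shock to a finite set. Let $Y_1,Y_2,\dots$ be its outputs on independent shocks, and put
$$I_m=I(\theta;Y_{1:m}),\qquad B_m=I_{m+1}-I_m=I(\theta;Y_{m+1}\mid Y_{1:m}).$$
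The posterior predictive law minimizes expected KL, so $B_m$ is the Bayes risk. It is nonincreasing in $m$, by exchangeability and because conditioning reduces entropy. Hence
$$B_m\ge\frac{I_{m'}-I_m}{m'-m}\qquad(m'>m). \tag{9}$$
Bayes risks add over independent experiments with independent priors. Let $\beta(m)$ be the supremum of $mB_m$ over finite experiments.

**Lemma 2** (Dilution and realization).

1. *If $m\ge m_0\ge1$, then $\beta(m)\ge\beta(m_0)/4$.*
2. *If the shock laws are atomless, then $\overline R_{n,H}\ge\beta((n+1)H)/(n+1)$, and memoryless quantizers suffice.*

*Proof.* For part 1, retain each output with probability $\lambda=m_0/(2m)$ and otherwise report a blank. The new Bayes risk is $\lambda\,\mathbb EB_S$, where $S\sim\mathrm{Bin}(m,\lambda)$. Markov's inequality gives $\Pr(S\le m_0)\ge1/2$, so this risk is at least $m_0B_{m_0}/(4m)$.

For part 2, we use the theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many atomless laws and a Markov kernel to a finite set, it provides a deterministic measurable map with the same output distribution under each law. Apply this map at every round. The Bayes risk for a new trajectory is then $I_{(n+1)H}-I_{nH}\ge HB_{(n+1)H}$. □

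**Lemma 3** (Orthogonalizing the shocks). *Let $N\ge3$ and $\ell=\log N$. Suppose there are $\theta_1,\dots,\theta_N\in\Theta$ and functions $\psi_1,\dots,\psi_N$ with*
$$\mathbb E_{\theta_i}\psi_j(\xi)=\mathbf 1\{i=j\},\qquad\sup_x\sum_j|\psi_j(x)|\le\Psi.$$
*Then $\beta(m)\ge\ell-4\ell^{3/4}$ for every $m\ge2\Psi^2\ell$.*

*Proof.* Note that $\Psi\ge1$. For $0\le\alpha\le1/\Psi$, map the shock $\xi$ to $y\in\{-1,1\}^N$ with probability
$$2^{-N}\Bigl(1+\alpha\sum_jy_j\psi_j(\xi)\Bigr).$$
Under $\theta_j$, the output law is $2^{-N}(1+\alpha y_j)$. Its KL divergence from the uniform law is a continuous function $\kappa(\alpha)\in[\alpha^2/2,\alpha^2]$. The variance of its log likelihood ratio is
$$(1-\alpha^2)\operatorname{artanh}^2\alpha\le\alpha^2\le2\kappa.$$

Put $m'=m+\lceil m\ell^{-1/4}\rceil$ and choose $\alpha$ with $m'\kappa=\ell$. This is possible because $\ell/m'<1/(2\Psi^2)$. Under the uniform prior, $I_m\le m\kappa$.

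Let $L_i$ be the likelihood ratio of hypothesis $i$ to the uniform law on $m'$ outputs. Under $\theta_1$, the variables $L_i$ with $i\ne1$ have mean one and are independent of $L_1$. Symmetry and conditional Jensen give
$$\begin{aligned}
I_{m'}=\mathbb E_{\theta_1}\log\frac{L_1}{N^{-1}\sum_iL_i}
&\ge\mathbb E_{\theta_1}\log\frac{L_1}{1+L_1/N}\\
&\ge\mathbb E_{\theta_1}\min\{\log L_1,\ell\}-\log2\\
&\ge\ell-\sqrt{2\ell}-\log2.
\end{aligned}$$
The last step uses that $\log L_1$ has mean $\ell$ and variance at most $2\ell$. By (9),
$$mB_m\ge\frac m{m'}\ell-\ell^{1/4}\bigl(\sqrt{2\ell}+\log2\bigr).$$
Finally, $m/m'\ge1-\ell^{-1/4}-1/m$, $\ell/m\le1/2$ and $\ell\ge1$. These inequalities give the claim. □

### C.3 Proof of Theorem 1

*Upper bound.* Near any point of $\Theta$, the map $\zeta\mapsto p_0(x)e^{\sum_i\zeta_ix_i}$ is holomorphic into $L_1$, by dominated convergence. Its integral is nonzero nearby. On a small enough complex ball, the normalized extension therefore has norm at most $2$.

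By compactness, a fixed finite number $J$ of the concentric balls of half the radius cover $\Theta$. On each of them, $\mathsf Kp_\theta^{\otimes H}$ satisfies (A) with
$$A=2^H,\qquad D=H+\lceil\log_2(6(n+1))\rceil.$$
Theorem 3 applies with $\Lambda=\log\log n+O(1)$, uniformly over systems.

*Lower bound.* Translate the shock and the parameter, absorbing the resulting exponential tilt into $p_0$. We may then assume that, for some $u\in(0,1]$, the cube $[0,u]^d$ lies in $\Theta$ and $p_0\ge c$ on $[0,u]^d$. Constants in this proof may depend on the family.

Fix $k\ge3$. For $i,l\in\{0,\dots,k-1\}^d$, put
$$\theta_i=\frac{ui}k,\qquad C_l=\frac uk\bigl(l+[0,1)^d\bigr).$$
For a polynomial $F(y)=\sum_lF_ly^l$, define $\psi_F=\sum_lF_l\mathbf 1_{C_l}/p_0$, with value zero outside the cube. Translating each cell to $C_0$ gives
$$\mathbb E_\theta\psi_F=W(\theta)\,F(e^{u\theta/k}),\qquad W(\theta)=e^{-\Gamma(\theta)}\int_{C_0}e^{\langle\theta,x\rangle}dx,$$
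where $e^{u\theta/k}$ is taken coordinatewise. On the grid, $W(\theta_i)\ge ck^{-d}$.

In each coordinate, the nodes $e^{u^2j/k^2}$ for $0\le j<k$ lie in $[1,e]$ and are separated by at least $u^2/k^2$. Let $F^{(i)}$ be the product Lagrange polynomial that equals one at node $i$ and zero at the other nodes. The absolute values of its coefficients sum to at most $(4k^2/u^2)^{d(k-1)}$.

The functions $\psi_{F^{(i)}}/W(\theta_i)$ therefore satisfy Lemma 3 with $N=k^d$ and $\Psi\le e^{Ck\log k}$. Choose $k=\lfloor\log m/(\log\log m)^2\rfloor$. Then $\Psi\le m^{o(1)}$, and
$$\beta(m)\ge(1-o(1))\,d\log\log m. \tag{10}$$
Part 2 of Lemma 2 completes the proof. □

### C.4 Proof of Theorem 2

*Part 1: upper bounds.* The Gaussian density is entire in its mean, with $\|p_\zeta\|_1=e^{\|\operatorname{Im}\zeta\|_2^2/2}$. Thus every trajectory family satisfies (A) with $\theta_0=0$, $\rho=\sqrt d$ and $A=e^{2Hd}$. Theorem 3, with $D=3Hd+\lceil\log_2(6(n+1))\rceil$, proves the upper bound when $d\le n$.

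For $d>n$, put $m=(n+1)H$ and mix the laws of $m$ shocks over the prior $N(0,I_d)$. By sufficiency, the divergence of $p_\theta^{\otimes m}$ from this mixture is
$$\mathrm{KL}\bigl(N(\sqrt m\,\theta,I_d)\,\|\,N(0,(1+m)I_d)\bigr)\le\frac d2\bigl(1+\log(1+m)\bigr).$$
Data processing and (5) give $\overline R_{n,H}\le Cd\log(enH)/n$, as required.

*Part 2: the horizon term.* Let the initial observation be Bernoulli with mean $1/(2n)$. If it equals one, the reactor reveals every shock. Otherwise it reports blanks.

With probability at least $1/2$, all training trajectories are blank. Under the uniform prior on $[-1,1]^d$, the Bayes risk is therefore at least $1/(4n)$ times the mutual information between $\theta$ and $H$ shocks. The entropy power inequality, applied to each coordinate of the sample mean, gives
$$\overline R_{n,H}\ge\frac d{8n}\log\Bigl(1+\frac{2H}{\pi e}\Bigr)\ge c\,\frac dn(1+\log H). \tag{11}$$

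*Part 3: the sample-size term.* Apply (10) to $N(\theta,1)$ with $\theta\in[-1,1]$, independently in each coordinate. Additivity and Lemma 2 give
$$\overline R_{n,H}\ge c\,\frac{d\log\log(en)}n \tag{12}$$
for $n$ above a universal constant. Smaller $n$ are covered by (11).

*Part 4: the dimension term.* First work in dimension $b$, with $b$ above a sufficiently large universal constant. Put
$$\tau=\sqrt b,\qquad N=\lceil e^{b\log b/10}\rceil,\qquad\ell=\log N.$$
By volume comparison, the unit ball of $\mathbb R^{b-1}$ contains at least $\delta^{-(b-1)}$ points that are $\delta$-separated. Take $\delta=2b^{-1/8}$, lift these points to the unit sphere in $\mathbb R^b$, and rescale. This gives $\theta_1,\dots,\theta_N$ with
$$\|\theta_j\|_2^2=b,\qquad\langle\theta_i,\theta_j\rangle\le b-2b^{3/4}\quad(i\ne j).$$
Give them the uniform prior.

Let $M=\lceil e^{b/2}\rceil$. The channel forms a uniformly shuffled list consisting of the shock and $M-1$ independent $N(0,I_b)$ decoys. It outputs $y\in\{0,1\}^N$, where $y_j=1$ exactly when some list entry $x$ satisfies $\langle\theta_j,x\rangle\ge b+\tau$.

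*One output carries little information.* Relative to a list of $M$ decoys, the list under $\theta_j$ has likelihood ratio $M^{-1}\sum_xe^{\langle\theta_j,x\rangle-b/2}$. Each decoy's summand has mean one. The shock satisfies $\langle\theta_j,\xi\rangle=b+\tau g$ with $g\sim N(0,1)$. By conditional Jensen, the KL divergence is at most
$$\mathbb E\log(1+e^{\tau g})\le\log2+\frac\tau{\sqrt{2\pi}}\le\tau.$$
Data processing gives
$$I_m\le m\tau\qquad\text{for every }m. \tag{13}$$

*Order $\ell/\tau$ outputs identify the parameter.* Under $\theta_j$, we have $\Pr(y_j=1)\ge\Pr(g\ge1)>0.15$. Under $\theta_i$ with $i\ne j$, Gaussian tail bounds for the shock and the decoys give
$$\Pr(y_j=1)\le e^{-2\tau}+e^{b/2}e^{-(b+\tau)^2/(2b)}\le e^{-\tau}.$$

Take $m'=\lceil30\ell/\tau\rceil$ outputs, and accept index $j$ if $y_j=1$ in at least a tenth of them. The true index is accepted with probability tending to one as $b\to\infty$. A given false index is accepted with probability at most
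$$2^{m'}e^{-\tau m'/10}\le e^{-\tau m'/15}\le e^{-2\ell}.$$
Thus only the true index is accepted with probability at least $3/4$. Fano's inequality gives $I_{m'}\ge\ell/2$.

Set $m_0=\lfloor\ell/(4\tau)\rfloor$, so that $1\le m_0\le b$. Equations (9) and (13) give
$$m_0B_{m_0}\ge\frac{m_0\ell}{4m'}\ge cb\log b.$$
By part 1 of Lemma 2, $\beta(m)\ge cb\log b$ in dimension $b$ for every $m\ge b$.

Now take $b=\min\{d,n\}$. Use $\lfloor d/b\rfloor$ independent blocks, and set the remaining coordinates of $\theta$ to zero. The resulting parameters lie in $\Theta$. Additivity and part 2 of Lemma 2 yield
$$\overline R_{n,H}\ge c\,\frac{d\log\min\{d,n\}}n. \tag{14}$$
Bounded values of $b$ are covered by (11). Averaging (11), (12) and (14) proves the lower bound. □

### C.5 Proof of Proposition 1

For $v=|\theta-\theta'|$, we have $\mathrm{KL}(p_\theta\|p_{\theta'})=v+e^{-v}-1\le v^2/2$. The mean of $nH$ observed shocks has variance $2/(nH)$. Its plug-in trajectory risk is therefore at most $1/n$.

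Put $m=(n+1)H$. Mix uniformly over a parameter grid of spacing at most $m^{-1/2}$ and size at most $\sqrt m+2$. The divergence of $p_\theta^{\otimes m}$ from this mixture is at most $1/2+\log(\sqrt m+2)$. Data processing and (5) give the upper bound.

For the lower bound, integration by parts gives $\mathbb E_\theta(f-f'')(\xi)=f(\theta)$ for every smooth compactly supported $f$. Fix such an $f$ with support in $(-1/2,1/2)$ and $f(0)=1$. For $1\le j\le N$, put
$$\theta_j=j/N,\qquad f_j(x)=f(Nx-j),\qquad\psi_j=f_j-f_j''.$$
The supports are disjoint, so Lemma 3 applies with $\Psi\le CN^2$. Taking $N=\lfloor m^{1/5}\rfloor$ gives $\beta(m)\ge c\log m$ for large $m$. Part 2 of Lemma 2 finishes the proof. □

### C.6 Proof of Corollary 2

By Pinsker's inequality, optimizing under $\widehat P$ has regret at most $\sqrt{2\,\mathrm{KL}(P_\theta^\Phi\|\widehat P)}$. This is Theorem 6(1) of Xu, Yuan and Zhan. Jensen's inequality and Theorem 1 give the upper bound. If the training shocks are observed, estimate their law with risk $O(1/n)$ and pass the estimate through the reactor.

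For the lower bound, use the functions from Appendix C.3 with $m=n$, so that $\ell\sim d\log\log n$. Use the channel of Lemma 3 with $n\kappa=\ell/2$, made deterministic as in Lemma 2. Let $F(j,y)=\mathbf 1\{y_j=1\}$.

A wrong index has regret $\alpha/2\ge\frac12\sqrt{\ell/(2n)}$. Since $I_n\le\ell/2$, Fano's inequality shows that every rule chooses a wrong index with probability at least $1/2-(\log2)/\ell$. □
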